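\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\kk{\mathbb{K}}
\def\kb{\overline{\mathbb{K}}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\ML{\mathcal{L}}
\def\Ec{\mathcal{E}}
\def\Gc{\mathcal{G}}
\def\Oc{\mathcal{O}}
\def\Uc{\mathcal{U}}
\def\vb{\mathbf{v}}
\def\wb{\mathbf{w}}
\def\ff{\mathfrak{f}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\rk}{rank}

\title{Random Toeplitz-block-Toeplitz matrices over finite fields\\ and the degrees of their syzygies}
\author{Claude}
\date{Autonomous unpublished manuscript}

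\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a uniformly random Toeplitz-block-Toeplitz matrix over a fixed finite field $\mathbb{F}_q$, with $n\times n$ blocks of size $m$. We ask how the degrees of the generators of its module of syzygies, taken in the block variable, are distributed. We show that as $n\to\infty$, uniformly in $m$, their law approaches the Tamagawa measure on symplectic bundles of rank $2m$ over the projective line.

It follows that the matrix is invertible with probability $\prod_{i=1}^{\min(m,n)}(1-q^{1-2i})+o(1)$ as $mn\to\infty$. When both $m$ and $n$ tend to infinity, its corank has the same limit law as that of a uniformly random symmetric matrix. The proof encodes an invertible matrix by a maximal isotropic space of linear syzygies.
\end{abstract}

\section{Introduction}
Random structured matrices over finite fields occur in the analysis of exact linear solvers, of linear recurrences and of decoding algorithms. One wants to know how often they are singular, and whether their structure changes the law of their rank.

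For Toeplitz and Hankel matrices the answer is classical. A uniformly random Toeplitz matrix over $\mathbb{F}_q$ is invertible with probability $1-1/q$, whatever its size, and the number of matrices of each rank is known \cite{Da,KL}. Garc\'ia-Armas, Ghorpade and Ram explain this by a correspondence with pairs of coprime polynomials \cite{GGR}, and Dwivedi and Grinberg allow some entries to be prescribed \cite{DG}. For uniformly random symmetric matrices the law of the rank is also known \cite{MW,FG}, and its limit is universal among large classes of symmetric matrices with independent entries \cite{Wo}.

We know of no such result for two-level matrices when both sizes grow. A Toeplitz-block-Toeplitz matrix $T$ of size $mn$ has fewer than $4mn$ free entries. The usual method of moments cannot be applied to it directly: the single matrix $T=0$ already makes the fourth moment of $|\ker T|$ unbounded.

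Khalil, Mourrain and Schatzman \cite{KMS,KMS2} attach a module of syzygies to a Toeplitz matrix. They show that it has a basis in degree $n$ when the matrix is invertible of size $n$, and they begin the study of two-level matrices from the same point of view. Applied blockwise, their univariate construction gives a module with $2m$ generators. It is natural to ask what the degrees of these generators are for a random $T$, and how often they all equal $n$.

In this paper, we answer this question asymptotically, over any fixed finite field. The degrees are the splitting type of a symplectic bundle on $\PP^1$. We prove that, as $n\to\infty$ and uniformly in $m$, each bundle occurs with probability asymptotically proportional to the inverse of its number of automorphisms (Theorem~\ref{main}). In particular
\[
\Pr(T\text{ is invertible})=(1-q^{-1})(1-q^{-3})\cdots(1-q^{1-2\min(m,n)})+o(1)\qquad(mn\to\infty).
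\]
For $q=2$ and $m,n\to\infty$ the limit is $0.419\ldots$, against $1/2$ for Toeplitz matrices and $0.288\ldots$ for unstructured ones. The case $m=1$ follows from \cite{Da}. For $m=2$, every symmetric block is a Hankel block, and the theorem is an instance of the equidistribution of expanding horospheres. For $m\ge3$ this is no longer so, and the main point is that the rank $2m$ may grow with $n$. The same kind of limit measure appears, for other families of bundles of rank two, in \cite{ST}.

The proof uses the syzygies in both variables. They turn an invertible $T$ into a maximal isotropic subspace of a space of dimension $4m+4n$, and on this side all moments are bounded. This encoding is a coordinate-free relative of Sakhnovich's description of $T^{-1}$, over $\mathbb{C}$, by a pencil of order $2m+2n$ \cite{Sa}. It is also in the spirit of the Pfaffian structure theorem of Buchsbaum and Eisenbud \cite{BE}. We count the subspaces by a sieve over closed points, as in \cite{Po}. The local model is that of Poonen and Rains \cite{PR}, and we use parity in the moment problem, as Heath-Brown does \cite{HB}. The sieve gives only an upper bound. We turn it into a limit law by means of Kneser's neighbours \cite{Kn}.

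In Section~2 we work in the block variable, state the theorem, and reduce it to an upper bound for invertible matrices. In Section~3 we prove this bound.

Throughout, $\kk=\mathbb{F}_q$ is fixed, of any characteristic, and $\kb$ is its algebraic closure. We denote by $P_{i,j}$ the space of polynomials of degree $<i$ in $x$ and $<j$ in $y$. We identify $\kk[y]^m$ with the polynomials of degree $<m$ in $x$, and write $e_0$ for its first basis vector. We put $\gamma_m=\prod_{i=1}^m(1-q^{1-2i})$ for $1\le m\le\infty$.

\section{Univariate case}
We consider the following problem.

\begin{problem}
Let $T=(t_{\alpha-\beta})$, where $\alpha,\beta\in\{0,\dots,m-1\}\times\{0,\dots,n-1\}$ and the $(2m-1)(2n-1)$ entries $t_{i,j}$ are independent and uniform in $\kk$. Find the law of the corank of $T$ and of the degrees of its syzygies.
\end{problem}

\begin{definition}
We attach to $T$ the following objects:
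\begin{itemize}
\item the blocks $T_j=(t_{i-i',j})_{i,i'=0}^{m-1}$, and the matrices $T^+=\sum_{j\ge0}T_jy^j$, $T^-=\sum_{j<0}T_jy^j$ and $\tilde T=T^++y^{2n}T^-$;
\item the module $\ML(T)=\{(f,v,w)\in(\kk[y]^m)^3:\ \tilde Tf+y^nv+(y^{2n}-1)w=0\}$;
\item the linear form $\ell$ on $P_{2m-1,2n-1}$ given by $\ell(x^iy^j)=t_{m-1-i,n-1-j}$, extended by zero to the other monomials;
\item the symmetric matrix $h=\sum_{j=0}^{2n-2}\big(\ell(x^{i+i'}y^j)\big)_{i,i'=0}^{m-1}\,y^{-j-1}$.
\end{itemize}
\end{definition}

For $m=1$, $\ML(T)$ is the module of moving lines of \cite{KMS}. The Gram matrix of the form $\langle f,f'\rangle=\ell(ff')$ on $P_{m,n}$ is $T$ with its rows reversed, so the kernel of this form is $\ker T$. If $J$ is the reversal matrix of size $m$, then $h=y^{-n}J(T^++T^-)$. For $f\in\kk[y]^m$ and $j\ge0$,
\begin{equation}\label{coef}
\text{the coefficient of }y^{-j-1}\text{ in }hf\text{ is }\big(\ell(x^iy^jf)\big)_{i=0}^{m-1}.
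\end{equation}

\subsection{Moving lines and symplectic bundles}
We equip $\kk(y)^m\oplus\kk(y)^m$ with the form $\omega((f,g),(f',g'))=f^tg'-f'^tg$. A \emph{symplectic bundle} on $\PP^1$ is a family of self-dual lattices in this space, one over the local ring of each closed point, almost all of them standard. Isomorphisms are given by elements of $\Sp_{2m}(\kk(y))$. By the theorem of Grothendieck and Harder \cite{Ha}, every symplectic bundle is isomorphic to exactly one of the bundles
\[
\Ec_\lambda=\bigoplus_{i=1}^m\big(\Oc(\lambda_i)\oplus\Oc(-\lambda_i)\big),\qquad\lambda_1\ge\dots\ge\lambda_m\ge0,
\]
with its standard form. We call $\lambda$ its \emph{type}, and put $|\lambda|=\sum\lambda_i$.

Let $\Ec_T$ be the bundle which is standard at the finite points and whose lattice at infinity is
\[
\{(f,g):\ \deg f\le n,\ \deg(hf-g)\le-n\}.
\]
This lattice is self-dual, because $(f,g)\mapsto(y^{-n}f,y^n(g-hf))$ is symplectic.

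\begin{proposition}\label{type}
If $\Ec_T$ has type $\lambda$, then the degrees of a $\mu$-basis of $\ML(T)$, that is, of a basis with minimal degrees, are $n\pm\lambda_1,\dots,n\pm\lambda_m$. The corank of $T$ is $|\lambda|$.
\end{proposition}
\begin{proof}
A syzygy $(f,v,w)$ satisfies $w\equiv T^+f\bmod y^n$, so $Jw=JT^+f-y^ng$ for a unique $g\in\kk[y]^m$. With $r=hf-g$, we get
\[
Jw=y^nr-JT^-f,\qquad Jv=-hf-(y^{2n}-1)r.
\]
Conversely, these formulas give a polynomial syzygy for every $(f,g)\in\kk[y]^{2m}$. Since $h$ and $T^-$ have negative degree, the degree of this syzygy is $\max(\deg f,\,2n+\deg r)$. Thus the syzygies of degree $\le n+i$ are the sections of $\Ec_T(i)$, which proves the first assertion. By \eqref{coef}, the sections of $\Ec_T(-1)$ correspond to the $f\in P_{m,n}$ with $\ell(fP_{m,n})=0$. They form a space of dimension $|\lambda|$.
\end{proof}

\subsection{The limit law}
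The group $\Aut\Ec_\lambda$ is the product of a Levi subgroup and of one root group $H^0(\Oc(\alpha(\lambda)))$ for each root $\alpha$ with $\alpha(\lambda)>0$ (see \cite{Ra}). Its order is therefore $q^{\sum_i2(m+1-i)\lambda_i}$ times that of the parabolic subgroup of $\Sp_{2m}(\kk)$ defined by $\lambda$. Let $m_j$ be the number of indices $i\le m$ with $\lambda_i=j$. The \emph{Tamagawa measure} is
\[
\tau_m(\lambda)=\gamma_m\frac{|\Sp_{2m}(\kk)|}{|\Aut\Ec_\lambda|}
=\gamma_m\,q^{-\sum_i2(m+1-i)\lambda_i}\,
\frac{\prod_{i=m_0+1}^m(q^{2i}-1)}{\prod_{j\ge1}\prod_{i=1}^{m_j}(q^i-1)}.
\]
Its total mass is $1$. This is the classical mass formula, and it is the case $s=1$ of the next identity.

\begin{proposition}\label{gen}
We have $\displaystyle\sum_\lambda\tau_m(\lambda)s^{|\lambda|}=\gamma_m\prod_{i=1}^m\frac{1+q^{-i}s}{1-q^{-m-i}s}$.
\end{proposition}
\begin{proof}
Put $\mathrm{n}(\lambda)=\sum(i-1)\lambda_i$. The Hall--Littlewood polynomials $P_\lambda$ satisfy \cite[Ch.~III, examples of \S\S2--3]{Mac}
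\begin{gather*}
P_\lambda(1,q,\dots,q^{m-1};q)=q^{\mathrm{n}(\lambda)}\frac{\prod_{i=m_0+1}^m(q^i-1)}{\prod_{j\ge1}\prod_{i=1}^{m_j}(q^i-1)},\\
\sum_\lambda q^{\mathrm{n}(\lambda)}\prod_{i=1}^{m-m_0}(1+q^{1-i}c)\;P_\lambda(z_1,\dots,z_m;q)=\prod_{i=1}^m\frac{1+cz_i}{1-z_i}.
\end{gather*}
Take $c=q^m$ and $z_i=sq^{i-1-2m}$, and note that $\sum2(m+1-i)\lambda_i=2m|\lambda|-2\mathrm{n}(\lambda)$.
\end{proof}

We can now state the main result. Its proof is completed in Section~\ref{sieve}.

\begin{theorem}\label{main}
For fixed $q$ and uniformly random $T$,
\[
\lim_{n\to\infty}\ \sup_{m\ge1}\ \sum_\lambda\big|\Pr(\Ec_T\text{ has type }\lambda)-\tau_m(\lambda)\big|=0.
\]
\end{theorem}

\begin{corollary}
Let $q$ be fixed and $T$ be uniformly random.
\begin{enumerate}
\item As $mn\to\infty$, $T$ is invertible with probability $\gamma_{\min(m,n)}+o(1)$.
\item For fixed $m$ and $n\to\infty$, the corank of $T$ converges to the law whose generating function is given in Proposition~\ref{gen}.
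\item As $\min(m,n)\to\infty$, the probability that $T$ has corank $r$ tends to $\gamma_\infty/\prod_{i=1}^r(q^i-1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Proposition~\ref{type}. For (1), exchange $x$ and $y$ if necessary so that $m\le n$, and note that $\tau_m(0)=\gamma_m$. Assertion (2) is immediate. For (3), the generating function tends coefficientwise to $\gamma_\infty\prod_{i\ge1}(1+q^{-i}s)$, which Euler's identity expands as stated.
\end{proof}

The law in (3) is the limit law of the corank of uniformly random symmetric matrices \cite{MW,FG}.

\subsection{Reduction to invertible matrices}
We fix a monic irreducible $\pi\in\kk[y]$ of degree $L$, and put $Q=q^L$ and $R=\kk[y]/(\pi^2)$. A vector is \emph{primitive} if it is not zero modulo $\pi$. Two symplectic bundles are \emph{neighbours} if they agree away from $\pi$ and the intersection of their lattices at $\pi$ has index $Q$ in each.

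Let $M$ be a self-dual lattice at $\pi$ and let $\vb\in M$ be primitive. Complete $\vb$ to a symplectic basis, so that $M=\langle\vb,\vb'\rangle\perp M_0$. Put
\[
M_\vb=\{s\in M:\ \pi\mid\omega(s,\vb)\}=\langle\vb,\pi\vb'\rangle\perp M_0,\qquad
M^\vb=M_\vb+\langle\pi^{-1}\vb\rangle=\langle\pi^{-1}\vb,\pi\vb'\rangle\perp M_0.
\]
The dual of $M_\vb$ is $M_\vb^\vee=\langle\pi^{-1}\vb,\vb'\rangle\perp M_0$. The self-dual lattices containing $M_\vb$ correspond to the $Q+1$ lines of the plane $M_\vb^\vee/M_\vb$ over $\kk[y]/(\pi)$. Those different from $M$ are the lattices $M^{\vb+c\pi\vb'}$. Every sublattice of index $Q$ of $M$ is some $M_\vb$, so every neighbour of $M$ is some $M^\vb$.

The lattice $M^\vb$ depends only on $\vb$ modulo $\pi^2$, up to a unit. Since $\Sp(M)$ is transitive on primitive vectors, a uniform primitive vector modulo $\pi^2$ gives a uniform neighbour.

For $\Ec_T$ we always take $\vb=(0,e_0)$, and we denote the resulting neighbour by $\Ec'_T$. Let $A$ be the standard symplectic space $\kk^{2m}$. If $T$ is invertible, then $\Ec_T\cong A\otimes\Oc$, and $\vb$ defines a primitive vector $\vb_T\in A\otimes R$, up to the action of $\Sp(A)$. A set $\Uc$ of primitive vectors of $A\otimes R$ is called \emph{invariant} if it is stable under $R^\times$ and $\Sp(A)$.

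We shall perturb $T$ as follows. For $c\in\kk[y]$ of degree $<L$, let $T[c]$ be the Toeplitz-block-Toeplitz matrix with linear form
\[
F\longmapsto\ell(F)+\res\big(c(y)F(0,y)/\pi(y)\big),\qquad F\in P_{2m-1,2n-1},
\]
where $\res$ is the coefficient of $y^{-1}$ in the expansion at infinity.

\begin{lemma}\label{one}
If $n\ge L$, then with probability at least $1-1/Q$ one of the $Q$ matrices $T[c]$ is invertible.
\end{lemma}
\begin{proof}
The space $I=\{f\in P_{m,n}:\pi\mid f(0,y)\}$ has codimension $L$. A given $f\ne0$ lies in $\ker T$ with probability $q^{-mn}$, because $\dim fP_{m,n}=mn$. So $I\cap\ker T=0$ with probability at least $1-1/Q$.

Assume that this holds. Then the orthogonal $I^\perp$ for $\langle\ ,\ \rangle$ has dimension $L$, and it contains every $\ker T[c]$. For $c\ne c'$ we have $\ker(T[c]-T[c'])=I$, since the residue pairing modulo $\pi$ is non-degenerate. Hence $\ker T[c]\cap\ker T[c']\subset I\cap\ker T=0$. As $I^\perp$ has only $Q-1$ non-zero vectors, one of the $Q$ kernels is zero.
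\end{proof}

\begin{proposition}\label{red}
Let $n\ge L$, $\theta\ge1$ and $\epsilon\ge0$. Suppose that, for every invariant set $\Uc$,
\begin{equation}\label{hyp}
\Pr(T\text{ is invertible and }\vb_T\in\Uc)\le\theta\,\gamma_m\frac{|\Uc|}{|R|^{2m}}+\epsilon .
\end{equation}
Then the total variation distance between the law of $\Ec_T$ and $\tau_m$ is at most $\theta-1+Q\epsilon+1/Q$.
\end{proposition}
\begin{proof}
The \emph{flag} of a pair of neighbours $(\Ec,\Ec')$ is the isomorphism class of the inclusion $\Ec\cap\Ec'\subset\Ec'$. Its \emph{completions} are the $Q$ symplectic bundles, other than $\Ec'$, which contain $\Ec\cap\Ec'$. We compare two random pairs. We claim that for both of them, given the flag, $\Ec$ is distributed as a uniform completion.

The first pair is $(\Ec_T,\Ec'_T)$. Replacing $T$ by $T[c]$ adds $(c/\pi)e_0e_0^t+O(y^{-2n})$ to $h$, and the error term does not affect the lattice at infinity. The transvection $s\mapsto s-(c/\pi)\,\omega(s,\vb)\vb$ therefore maps $\Ec_{T[c]}$ to a bundle which agrees with $\Ec_T$ away from $\pi$. At $\pi$ it preserves $M_\vb$ and $M^\vb$, and it sends $M$ to $\langle\vb,\vb'+(c/\pi)\vb\rangle\perp M_0$. So all the $T[c]$ have the same flag, and the $\Ec_{T[c]}$ run through its completions. The claim follows, since $T[c]$ has the same law as $T$.

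For the second pair, choose $\Ec$ with law $\tau_m$ and then a uniform neighbour $\Ec'$. All bundles have the same number of neighbours. So the probability of an isomorphism class of pairs is proportional to $1/|\Aut\Ec\cap\Aut\Ec'|$. This is symmetric, so we may equally choose $\Ec'$ first and then a uniform neighbour $\Ec$. This proves the claim.

Let $\nu$ and $\nu_0$ be the laws of the flags of the first and second pair. By the claim, it is enough to bound their distance. Let $n_0(\ff)$ be the number of trivial completions of a flag $\ff$, and put
\[
\mathfrak{F}=\{\ff:\ n_0(\ff)\ge1,\ \nu(\ff)>\theta\nu_0(\ff)\}.
\]
Let $\Uc$ be the set of primitive vectors for which the trivial bundle and the corresponding neighbour have their flag in $\mathfrak{F}$. It is invariant, and \eqref{hyp} gives
\[
\sum_{\ff\in\mathfrak{F}}\nu(\ff)\frac{n_0(\ff)}{Q}\ \le\ \theta\gamma_m\frac{|\Uc|}{|R|^{2m}}+\epsilon\ \le\ \theta\sum_{\ff\in\mathfrak{F}}\nu_0(\ff)\frac{n_0(\ff)}{Q}+\epsilon .
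\]
Hence $\sum_{\mathfrak{F}}(\nu-\theta\nu_0)\le Q\epsilon$. By Lemma~\ref{one}, $\nu(n_0=0)\le1/Q$. Therefore $\sum_\ff\max(\nu-\nu_0,0)\le\theta-1+Q\epsilon+1/Q$.
\end{proof}

\section{Bivariate case}
It remains to prove \eqref{hyp}. Let $B$ be the standard symplectic space $\kk^{2n}$ and let $N=2m+2n$. On $W=A^2\oplus B^2$ we consider the split quadratic form
\[
\Psi(a_0,a_1,b_0,b_1)=\omega(a_0,a_1)-\omega(b_0,b_1).
\]
A subspace is \emph{isotropic} if $\Psi$ vanishes on it. For $\xi=(s:t)\in\PP^1(k)$, where $k$ is an extension of $\kk$, put $A_\xi=\{(sa,ta):a\in A\otimes k\}$. A finite point $\xi$ stands for $(1:\xi)$. We define $B_\eta$ in the same way. For $p=(\xi,\eta)$, the subspace $F_p=A_\xi\oplus B_\eta$ is maximal isotropic, of dimension $N$. We extend scalars without mention when we intersect subspaces.

\subsection{Linear syzygies}
In this subsection $T$ is invertible. We put
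\[
U=\{f\in P_{m,n+1}:\ell(fP_{m,n-1})=0\},\qquad U'=\{g\in P_{m+1,n}:\ell(gP_{m-1,n})=0\}.
\]
By \eqref{coef}, $U$ is the space of sections of the trivial bundle $\Ec_T$, that is, the space of syzygies of degree $\le n$. So it is a symplectic space of dimension $2m$. Write $r=hf-g$ and $r'=hf'-g'$. The form on $U$ is the constant $f'^tr-f^tr'$, that is,
\[
\omega(f,f')=\ell\big(y^{n-1}(f'_nf-f_nf')\big),
\]
where $f_n(x)$ is the coefficient of $y^n$ in $f$. Exchanging $x$ and $y$, we see that $U'$ is a symplectic space of dimension $2n$.

Let $(K_{ij})$ be the basis of $P_{m,n}$ dual to the monomials for $\langle\ ,\ \rangle$. For $p=(\xi,\eta)\in\kb^2$, the polynomial $K_p=\sum K_{ij}\xi^i\eta^j$ is non-zero and satisfies $\ell(K_pf)=f(p)$ for $f\in P_{m,n}$. Therefore
\[
u(p)=(y-\eta)K_p\in U\otimes\kb,\qquad u'(p)=(x-\xi)K_p\in U'\otimes\kb .
\]
The next lemma is a form of the Christoffel--Darboux formula.

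\begin{lemma}\label{CD}
We have $\omega(f,u(p))=f(p)$ for $f\in U$, and $\omega(g,u'(p))=g(p)$ for $g\in U'$.
\end{lemma}
\begin{proof}
Let $\kappa(x)$ be the coefficient of $y^{n-1}$ in $K_p$. Since $f\in U$, we have $\ell(y^{n-1}\kappa f)=\ell(K_pf)$. Hence
\[
\omega(f,u(p))=\ell\big(K_p\,(f-y^{n-1}(y-\eta)f_n)\big).
\]
The second factor lies in $P_{m,n}$ and takes the value $f(p)$ at $p$. The other formula is symmetric.
\end{proof}

Since $\omega((f,g),\vb)=f(0,y)$, the lemma shows that
\begin{equation}\label{vT}
\vb_T=u(0,\eta_0),\qquad\text{where }\eta_0\text{ is the class of }y\text{ in }R.
\end{equation}

\begin{definition}
A \emph{frame} of $T$ is a pair of symplectic isomorphisms $U\cong A$ and $U'\cong B$. The space of \emph{linear syzygies} of a framed matrix is the kernel $\Lambda_T\subset W$ of the map
\[
\partial:U^2\oplus U'^2\to\kk[x,y],\qquad(f_0,f_1,g_0,g_1)\mapsto(xf_0-f_1)-(yg_0-g_1).
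\]
\end{definition}

The vector $\wb(p)=(u(p),\xi u(p),u'(p),\eta u'(p))$ is killed by $\partial$. So $\wb$ is a polynomial in $(\xi,\eta)$ with coefficients in $\Lambda_T$.

\begin{proposition}\label{iso}
Let $T$ be invertible and framed.
\begin{enumerate}
\item For all $p=(\xi,\eta)\in(\PP^1\times\PP^1)(\kb)$, we have $\dim(\Lambda_T\cap F_p)=1$ and $\Lambda_T\cap B_\eta=0$.
\item The subspace $\Lambda_T$ is maximal isotropic.
\item At most $q-1$ framed invertible matrices have the same space $\Lambda_T$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Write $\xi=(s':t')$ and $\eta=(s:t)$, and put $l_1=s'x-t'$ and $l_2=sy-t$. Then $\partial(s'f,t'f,sg,tg)=l_1f-l_2g$. This vanishes exactly when $f=l_2\kappa$ and $g=l_1\kappa$ with $\kappa\in P_{m,n}$. The conditions $f\in U$ and $g\in U'$ say that $\kappa$ is orthogonal to $l_2P_{m,n-1}+l_1P_{m-1,n}$. This is a hyperplane of $P_{m,n}$, so $\kappa$ ranges over a line. Moreover $f=0$ forces $g=0$.

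(2) Let $S$ be the span of the $\wb(p)$, $p\in\kb^2$. By Lemma~\ref{CD}, the polar form of $\Psi$ takes the value $(\partial z)(p)$ on the pair $(z,\wb(p))$. So $S\subset\Lambda_T=S^\perp$ and $\dim S=\rk\partial$. As $\Psi(\wb(p))=0$, the space $S$ is isotropic.

Fix $p\in\kb^2$. By (1), the space $\partial F_p$ has dimension $N-1$, and its elements vanish at $p$. The image of $\partial$ also contains $U$, whose elements do not all vanish at $p$, since $u(p)\ne0$. Thus $\dim S\ge N$, and $S=\Lambda_T$.

(3) Suppose that two framed matrices have the same $\Lambda_T$. By (1), their maps $\wb$ are proportional at each point of $\kb^2$, and they vanish nowhere. Their ratio is a regular function without zeros on the affine plane, hence a constant of $\kk^\times$. It remains to see that $\wb$ determines the framed matrix. By Lemma~\ref{CD}, $\omega(u(p'),u(p))=(\eta-\eta')K_{p'}(p)$. This gives the inverse of the Gram matrix, hence $T$. The frame is then determined, because the $u(p)$ span $U\otimes\kb$ and the $u'(p)$ span $U'\otimes\kb$.
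\end{proof}

\subsection{Restriction to a line}
This subsection is needed only when $m$ stays bounded. Let $k$ be an extension of $\kk$ with $z$ elements, let $\eta\in\PP^1(k)$, and let $\Lambda\subset W$ be maximal isotropic. We denote by $\Lambda^\eta$ the projection to $A^2\otimes k$ of $\Lambda\cap(A^2\oplus B_\eta)$. Since $A^2\oplus B_\eta=B_\eta^\perp$, it is maximal isotropic in $A^2\otimes k$. Moreover
\begin{equation}\label{add}
\dim(\Lambda\cap F_{(0,\eta)})=\dim(\Lambda\cap B_\eta)+\dim(\Lambda^\eta\cap A_0).
\end{equation}

For linearly independent $a_0,\dots,a_{m-1}\in A\otimes k$, let $S_a$ be the span of the $m+1$ vectors $(a_i,a_{i-1})$, $0\le i\le m$, where $a_{-1}=a_m=0$. These are the coefficients of $(a(\xi),\xi a(\xi))$, with $a(\xi)=\sum a_i\xi^i$. Let $\Gc(k)$ be the set of maximal isotropic subspaces $\Sigma\subset A^2\otimes k$ which contain some $S_a$ and satisfy $\dim(\Sigma\cap A_0)=1$.

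\begin{lemma}\label{line}
If $T$ is invertible and framed, then $\Lambda_T^\eta\in\Gc(k)$. Furthermore
\[
|\Gc(k)|\le z^{m(2m-1)}\,\frac{\prod_{i=1}^m(1-z^{-2i})}{1-z^{-1}}.
\]
\end{lemma}
\begin{proof}
The condition on $A_0$ follows from \eqref{add} and Proposition~\ref{iso}. For finite $\eta$, the coefficients in $\xi$ of $\wb(\xi,\eta)$ show that $\Lambda_T^\eta\supset S_a$, with $a_i=(y-\eta)\sum_jK_{ij}\eta^j$. For the point at infinity, the coefficient of $\eta^n$ in $\wb$ lies in $A^2\oplus B_\infty$, and it gives $a_i=-K_{i,n-1}$. In both cases the $a_i$ are independent.

Let now $\Sigma\in\Gc(k)$ contain $S_a$. Isotropy gives $(\xi'-\xi)\,\omega(a(\xi),a(\xi'))=0$, so $a$ is a basis of a Lagrangian subspace $H$ of $A\otimes k$. There are $|\Sp_{2m}(k)|\,z^{-\binom{m+1}2}$ such bases, and proportional bases give the same $S_a$.

The space $H^2$ is maximal isotropic and contains $S_a$. If $\Sigma\cap H^2$ had dimension $\ge m+2$, it would meet $H\oplus0\subset A_0$ in dimension $\ge2$. So $\Sigma/S_a$ is an isotropic complement of $H^2/S_a$ in the space $S_a^\perp/S_a$, of dimension $2(m-1)$. There are $z^{\binom{m-1}2}$ such complements. Hence $|\Gc(k)|\le|\Sp_{2m}(k)|\,z^{1-2m}/(z-1)$. We conclude with the formula $|\Sp_{2m}(k)|=z^{m(2m+1)}\prod_{i=1}^m(1-z^{-2i})$.
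\end{proof}

\subsection{Moments}
We recall some standard facts \cite{Ta,PR}. The maximal isotropic subspaces of a split quadratic space of dimension $2N$ form two families. Two of them are in the same family if and only if the dimension of their intersection has the parity of $N$. Over $\kk$, each family has $\prod_{i=1}^{N-1}(q^i+1)$ elements.

The spaces $F_p$ meet each other in even dimension, so they lie in one family. Let $\Omega$ be the other family, over $\kk$. Its elements meet every $F_p$ in odd dimension, and it contains every $\Lambda_T$. From now on, $\Lambda$ is uniform in $\Omega$. If $S\subset W$ is isotropic of dimension $r<N$, counting in $S^\perp/S$ gives
\begin{equation}\label{prob}
\Pr(S\subset\Lambda)=\prod_{i=N-r}^{N-1}(q^i+1)^{-1}=q^{\binom{r+1}2-Nr}\big(1+O_r(q^{-N})\big).
\end{equation}

For an invariant set $\Uc$, let $Y$ be the number of vectors $(a,0,b,\eta_0b)\in\Lambda\otimes R$ with $a\in\Uc$ and $b\in B\otimes R$. We also fix finitely many distinct \emph{sites} $j$, with residue fields $k_j$ of order $Q_j$, and integers $e_j\ge0$. There are two regimes.
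\begin{itemize}
\item[(I)] Both $m$ and $n$ tend to infinity. A site is a closed point $p_j$ of $\PP^1\times\PP^1$ outside the curve $\pi(y)=0$. A \emph{test tuple} consists of $e_j$ linearly independent vectors of $F_{p_j}\subset W\otimes k_j$. We put $c_j=0$.
\item[(II)] The size $m$ is fixed and $n\to\infty$. A site is a closed point $\eta_j\ne\pi$ of $\PP^1$. We are given vectors $\alpha_{j,1},\dots,\alpha_{j,e_j}\in A^2\otimes k_j$ which span an isotropic subspace. A \emph{test tuple} consists of $e_j$ linearly independent vectors, the $i$-th of which lies in $\alpha_{j,i}+B_{\eta_j}$. We put $c_j=2me_j$.
\end{itemize}
Let $Z_j$ be the number of test tuples contained in $\Lambda\otimes k_j$.

\begin{proposition}\label{mom}
In both regimes, uniformly in $\Uc$,
\[
\EE\Big(Y\prod_jZ_j\Big)=\frac{|\Uc|}{|R|^{2m-1}}\prod_jQ_j^{\binom{e_j+1}2-c_j}+o(1).
\]
\end{proposition}
\begin{proof}
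Let $C=R\times\prod_jk_j^{e_j}$, a $\kk$-algebra of fixed dimension $D$. A vector $(a,0,b,\eta_0b)$ and a test tuple at each site together form an element of $W\otimes C$. We view it as a linear map $w:C^*\to W$. The expectation is the sum over all such $w$ of $\Pr(\operatorname{im}w\subset\Lambda)$.

Let $(s,t)\in C^2$ give homogeneous coordinates of the point $\eta$ on each factor, with $(s,t)=(1,\eta_0)$ on $R$. The algebra $C$ acts on $C^*$, and
\[
w(\varphi)=\big(\alpha(\varphi),\,b(s\varphi),\,b(t\varphi)\big),\qquad\alpha:C^*\to A^2,\quad b:C^*\to B.
\]
In regime (I) we have likewise $\alpha(\varphi)=(a(s'\varphi),a(t'\varphi))$, where $a:C^*\to A$, and $(s',t')=(1,0)$ on $R$. In regime (II) the number of possible maps $\alpha$ is bounded.

\emph{Terms of rank $r<D$.} Over $\kb$, change $(s,t)$ into $(s_1,t_1)$ by an invertible constant matrix, so that $s_1$ is invertible in $C\otimes\kb$. The map $b$ vanishes on $s_1\ker w$ and on $t_1\ker w$. Hence $\rk b\le r$, and equality forces $\ker w$ to be stable under the coordinate $t_1/s_1$. In regime (I), the same holds for $a$ and the other coordinate.

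Suppose that equality holds for $b$, and in regime (I) also for $a$. Then $\ker w$ contains an eigenvector of the coordinate, or a common eigenvector of the two coordinates. The sites are distinct closed points away from $\pi$, so such an eigenvector has one of two forms. It may be a multiple of a homomorphism $R\to\kb$. Otherwise it is a linear combination of the $e_j$ projections $k_j^{e_j}\to k_j$, all followed by the same embedding $k_j\to\kb$. In neither case is it killed by $w$, since the vectors of $\Uc$ are primitive and the test tuples are independent. This is a contradiction.

There are $O(q^{2n\rho})$ maps $b$, and $O(q^{2m\rho})$ maps $a$, of rank $\le\rho$. By \eqref{prob}, the terms of rank $<D$ therefore contribute $O(q^{-2m}+q^{-2n})$ in regime (I), and $O(q^{-2n})$ in regime (II).

\emph{Terms of rank $D$.} If we drop the independence condition on the test tuples, the number of maps $w$ is
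\begin{equation}\label{num}
|\Uc|\,|R|^{-2m}\,q^{ND}\prod_jQ_j^{-c_j}.
\end{equation}
All but a fraction $O(q^{-2n})$ of them have rank $D$, and rank $D$ implies independence. We claim that the fraction with isotropic image is
\begin{equation}\label{frac}
q^{-\binom D2}\prod_jQ_j^{\binom{e_j}2}+o(1).
\end{equation}
The proposition follows from the claim: multiply \eqref{num}, \eqref{frac} and \eqref{prob} with $r=D$, and use $q^D=|R|\prod Q_j^{e_j}$.

The alternating form $G=b^*\omega$ on $C^*$ is uniform, up to an error $O(q^{-2n})$. Indeed, choose the images of a basis one at a time. As long as they are independent, the pairings of the next image with the previous ones are uniform.

The image of $w$ is isotropic if and only if $G(s\varphi,t\varphi)=\Psi(\alpha(\varphi))$ for all $\varphi$. For a given $\alpha$, this equality of quadratic forms is a linear system in $G$, which we may analyse over $\kb$. Decompose $C^*\otimes\kb=\bigoplus V_\eta$ according to the points $\eta\in\PP^1(\kb)$.
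\begin{itemize}
\item For $\eta\ne\eta'$, the polar form of the left side on $V_\eta\otimes V_{\eta'}$ is $G\circ(s\otimes t-t\otimes s)$. The operator in parentheses has a single eigenvalue, which is not zero. So there is exactly one choice for this block of $G$.
\item If $\eta$ is a root of $\pi$, then $\dim V_\eta=2$, $s=1$, and $t-\eta$ is a non-zero nilpotent operator on $V_\eta$. The right side vanishes on $V_\eta$. So there is exactly one choice, $G|_{V_\eta}=0$.
\item For the other $\eta$, $s$ and $t$ are scalars on $V_\eta$, and the left side vanishes there. So $G|_{V_\eta}$ is arbitrary, and the equation says that $\Psi\circ\alpha$ vanishes on $V_\eta$.
\end{itemize}
Put $d=\sum\binom{\dim V_\eta}2$, summed over the points $\eta$ of the last kind. The system has $q^d$ solutions if $\Psi\circ\alpha$ vanishes on all these $V_\eta$, and none otherwise. In regime (II) this condition holds by assumption, and $q^d=\prod Q_j^{\binom{e_j}2}$. This gives \eqref{frac}.

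In regime (I), $V_\eta$ is the sum of the spaces $V_p$ attached to the geometric points $p=(\xi,\eta)$ of the sites. By the same computation with $(s',t')$, the condition says that $a^*\omega$ vanishes on $V_p\times V_{p'}$ whenever $p\ne p'$ have the same $\eta$. This defines a subspace of alternating forms, defined over $\kk$, of codimension $d-\sum_p\binom{\dim V_p}2$. It involves only the components of $a$ outside $R$, on which $a^*\omega$ is uniform up to $O(q^{-2m})$. Since $\prod_pq^{\binom{\dim V_p}2}=\prod_jQ_j^{\binom{e_j}2}$, we obtain \eqref{frac} again.
\end{proof}

\subsection{The sieve}\label{sieve}
For a prime power $z$, let $I_e(d)=\prod_{i=0}^{e-1}(z^d-z^i)$ be the number of independent $e$-tuples in $\mathbb{F}_z^d$. For $\varepsilon\in\{0,1\}$ and $1\le m\le\infty$, put
\[
\kappa_\varepsilon(z)=\prod_{i\ge\varepsilon}(1-z^{-2i-1}),\qquad\delta_m(z)=\kappa_1(z)\prod_{i=1}^m(1-z^{-2i}).
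\]

\begin{lemma}\label{maj}
Let $\varepsilon\in\{0,1\}$. There are finite linear combinations $\phi=\sum_e\phi_eI_e$ such that $\phi(\varepsilon)=1$, $\phi(d)\ge0$ for all $d\ge0$ with $d\equiv\varepsilon\bmod2$, and the number $[\phi]=\sum_e\phi_ez^{\binom{e+1}2}$ is arbitrarily close to $\kappa_\varepsilon(z)$.
\end{lemma}
\begin{proof}
Put $\beta_d=\kappa_0(z)\,z^{-\binom d2}/\prod_{i=1}^d(1-z^{-i})$, so that $\beta_\varepsilon=\kappa_\varepsilon(z)$. By Euler's identity, $\sum\beta_dc^d=\kappa_0(z)\prod_{i\ge0}(1+cz^{-i})$. This equals $2$ for $c=1$ and $0$ for $c=-1$, so the $\beta_d$ of each parity have sum $1$. We also have $\beta_dI_e(d)=z^{\binom{e+1}2}\beta_{d-e}$ for $d\ge e$. It follows that $[\phi]=\sum_{d\equiv\varepsilon}\beta_d\phi(d)$.

For an even integer $M$, take
\[
\phi(d)=\prod_{i=1}^M\frac{z^{d-\varepsilon}-z^{2i}}{1-z^{2i}}.
\]
It is a polynomial in $z^d$, hence a combination of the $I_e$. At $d=\varepsilon+2j$, it equals $1$ for $j=0$, vanishes for $1\le j\le M$, and is positive and $O(z^{2jM-M(M+1)})$ for $j>M$. Since $\beta_{\varepsilon+2j}=O(z^{-j(2j-1)})$, we get $[\phi]=\kappa_\varepsilon(z)+O(z^{-M(M+1)})$.
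\end{proof}

\begin{proposition}\label{upper}
Fix $\pi$ and put $\theta=\prod_{i\ge1}(1-Q^{-i})^{-1}$. For every $\epsilon>0$ and all sufficiently large $n$, inequality \eqref{hyp} holds for all $m\ge1$ and all invariant sets $\Uc$.
\end{proposition}
\begin{proof}
If not, it fails along a sequence $(m,n,\Uc)$ in regime (I) or in regime (II). Put $\bar m=\infty$ in the first case and $\bar m=m$ in the second, and put $\rho=|\Uc|/|R|^{2m}\le1$.

Let $\Omega_\Uc$ be the set of the spaces $\Lambda_T$ of framed invertible matrices with $\vb_T\in\Uc$. By Proposition~\ref{iso}, the left side of \eqref{hyp} is at most $\Gamma\Pr(\Lambda\in\Omega_\Uc)$, where
\[
\Gamma=\frac{(q-1)\,|\Omega|}{|\Sp_{2m}(\kk)|\,|\Sp_{2n}(\kk)|\,q^{(2m-1)(2n-1)}}
=\frac{(1-q^{-1})\prod_{i=1}^{N-1}(1+q^{-i})}{\prod_{i=1}^m(1-q^{-2i})\prod_{i=1}^n(1-q^{-2i})}.
\]
Since $(1-q^{-1})\prod_{i\ge1}(1+q^{-i})=1/\kappa_1(q)$, we have
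\begin{equation}\label{Gam}
\Gamma^{-1}\longrightarrow\delta_\infty(q)\prod_{i=1}^{\bar m}(1-q^{-2i}).
\end{equation}
If $\Lambda\in\Omega_\Uc$, then by \eqref{vT} the unit multiples of $\wb(0,\eta_0)$ show that $Y\ge|R^\times|=|R|(1-1/Q)$. We shall also use the zeta function of the projective line over $\mathbb{F}_z$:
\begin{equation}\label{zeta}
\prod_{p\text{ closed}}(1-z^{-i\deg p})=(1-z^{-i})(1-z^{1-i})\qquad(i\ge2).
\end{equation}

\emph{Regime (I).} Choose finitely many sites, and at each of them a function $\phi_j$ from Lemma~\ref{maj}, with $z=Q_j$ and $\varepsilon=1$. The random variable
\[
\frac{Y}{|R^\times|}\prod_j\phi_j\big(\dim(\Lambda\cap F_{p_j})\big)
\]
is non-negative, because all these dimensions are odd. It is at least $1$ on $\Omega_\Uc$. By Proposition~\ref{mom}, its expectation is $\rho\,(1-1/Q)^{-1}\prod_j[\phi_j]+o(1)$. Each $[\phi_j]$ can be taken arbitrarily close to $\kappa_1(Q_j)$. By \eqref{zeta}, the product of the $\kappa_1(Q_j)$ over all the sites above a closed point $\eta$ of $\PP^1$ is $\delta_\infty(q^{\deg\eta})$.

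\emph{Regime (II).} Choose finitely many sites and functions $\phi_j$ with $\varepsilon=0$. Put $X_j=\Lambda\cap B_{\eta_j}$, a vector space over $k_j$, and consider
\[
\frac{Y}{|R^\times|}\prod_j\ \sum_{\Sigma\in\Gc(k_j)}\mathbf{1}(\Lambda^{\eta_j}=\Sigma)\,|X_j|^{2m}\,\phi_j(\dim X_j).
\]
By \eqref{add}, $\dim X_j$ is even when $\Lambda^{\eta_j}\in\Gc(k_j)$, so this variable is non-negative. It is at least $1$ on $\Omega_\Uc$, by Proposition~\ref{iso} and Lemma~\ref{line}.

If the $\alpha_{j,i}$ consist of a basis of $\Sigma$ followed by $e$ zero vectors, then
\[
Z_j=\mathbf{1}(\Lambda^{\eta_j}=\Sigma)\,|X_j|^{2m}I_e(\dim X_j),\qquad\binom{e_j+1}2-c_j=\binom{e+1}2-m(2m-1).
\]
By Proposition~\ref{mom}, the expectation of our variable is therefore
\[
\frac{\rho}{1-1/Q}\prod_j|\Gc(k_j)|\,Q_j^{-m(2m-1)}\,[\phi_j]+o(1).
\]
Each $[\phi_j]$ can be taken arbitrarily close to $\kappa_0(Q_j)$. By Lemma~\ref{line}, $|\Gc(k_j)|\,Q_j^{-m(2m-1)}\kappa_0(Q_j)\le\delta_m(Q_j)$.

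In both regimes, we first pass to the limit along the sequence, then improve the $\phi_j$, and finally enlarge the set of sites. This gives
\[
\Pr(\Lambda\in\Omega_\Uc)\le\frac{\rho}{1-1/Q}\prod_{\eta\ne\pi}\delta_{\bar m}(q^{\deg\eta})+o(1)\le\theta\rho\prod_\eta\delta_{\bar m}(q^{\deg\eta})+o(1),
\]
where we used $(1-1/Q)\,\delta_{\bar m}(Q)\ge1/\theta$. By \eqref{zeta}, the last product equals
\[
\gamma_{\bar m}\,\delta_\infty(q)\prod_{i=1}^{\bar m}(1-q^{-2i}).
\]
Together with \eqref{Gam}, this shows that the left side of \eqref{hyp} is at most $\theta\gamma_m\rho+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\pi$. By Propositions~\ref{red} and~\ref{upper}, as $n\to\infty$ and uniformly in $m$, the total variation distance between the law of $\Ec_T$ and $\tau_m$ is at most
\[
\prod_{i\ge1}(1-Q^{-i})^{-1}-1+\frac1Q+o(1).
\]
This distance does not depend on $\pi$, and $Q=q^{\deg\pi}$ can be taken arbitrarily large.
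\end{proof}

\section{Conclusions}
We have determined, over any fixed finite field, the limit law of the syzygy degrees and of the corank of a uniformly random Toeplitz-block-Toeplitz matrix. When both sizes grow, the only part of the structure which remains visible in the corank is the symmetry about the antidiagonal.

We have not given a rate of convergence, and the proof needs the entries to be uniform. It also depends on there being two variables, since the quadratic form $\Psi$ comes from the two Christoffel--Darboux formulas for the same kernel. It remains open whether matrices with three or more levels have the same limit law.

\end{document}
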